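# Soundness and Completeness of CAPRI: a Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the correctness theorem for CAPRI, an algorithm that infers cancer progression models from cross-sectional data. The theorem is false as printed. We correct it and give a short, elementary proof.

**Motivation:** Ramazzotti *et al.* state that CAPRI asymptotically returns exactly the true selectivity patterns, provided these are among its input hypotheses, at any uniform error rate $\epsilon\in[0,1)$.

**Results:** The statement fails at every $\epsilon\in(0,1)$, already with three events. Without noise, and with the likelihood of its own progression model, CAPRI recovers arbitrary CNF patterns up to equivalence, under one condition on negated events. With one added denoising step, the same holds at every unknown rate $\epsilon<1/2$. Examples show that no algorithm can simply dispense with the equivalence, the condition on negations, or the bound on $\epsilon$.

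## 1 Introduction

A progression model describes which combinations of genomic alterations must be present before another alteration can arise. The algorithm *CAncer PRogression Inference* (CAPRI) of Ramazzotti *et al.* [1] learns such a model in two stages. It first retains the relations that pass two tests due to Suppes [2], and then selects among them with the Bayesian Information Criterion (BIC).

The main guarantee is Theorem 2 of [1] (*Soundness and completeness*). Suppose that the input hypotheses $\Phi$ include the set $\mathcal W$ of true patterns, and that each data entry is flipped with probability $\epsilon\in[0,1)$. The claim is that the output equals $\mathcal W$ as the number $m$ of samples tends to infinity.

**We do not prove this statement, because it is false.** At every $\epsilon\in(0,1)$ other than $1/2$, the Suppes tests can discard a true pattern before any likelihood is computed. At $\epsilon=1/2$ the data carry no information.

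We prove a corrected statement instead (Theorem 1). It keeps arbitrary patterns in conjunctive normal form (CNF), and it does not require the error rate to be known. The proof uses one combinatorial observation, the monotonicity of one function, and compactness. The only outside results needed are the standard laws of large numbers, including Hoeffding's inequality.

### 1.1 State of the Art

The argument in [1] compares joint probabilities in the noise-free case, and then asserts that uniform noise preserves all the inequalities used. The same step appears in [3, 4]. For $\epsilon<1/2$, noise does preserve the Suppes tests between two single events. It does not preserve them between a formula and an event.

The closest rigorous result we know is Theorem 5 of Beerenwinkel, Eriksson and Sturmfels [5]. For noise-free conjunctive networks, they show that the most likely partial order is the largest one compatible with the data. Their proof compares the full likelihoods of two orders, using a four-case analysis and a two-variable inequality. The idea that likelihood favors the strongest compatible constraint is theirs. We apply it to one event at a time, which removes that computation and covers CNF patterns.

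Observation errors are modeled explicitly for trees in [6] and for conjunctive networks in [7]. It is known that measurement error creates spurious edges [8, 9], and Labouriau [10, §10.5] makes this point for accumulating events. Our Proposition 1 is an instance of that phenomenon. Identifying unknown noise by removing as much of it as possible is an idea found in Blanchard *et al.* [11], in the setting of label noise. Our denoising step adapts it to bit flips.

## 2 Approach

Let $G$ be a fixed set of $n$ events. A *profile* is a vector $x\in\{0,1\}^G$. For a distribution $r$ on profiles and a formula $\theta$, we write $r(\theta)$ for the probability that $\theta$ holds.

**Progression models.** A model assigns to each event $e$ a CNF formula $\varphi_e$ and a label $\alpha_e\in(0,1)$. For a root, $\varphi_e$ is the empty conjunction, which is always true. The true patterns are
$$\mathcal W=\{\varphi_e\rhd e:\ e\text{ is not a root}\}.$$
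The graph with an edge $i\to e$ whenever $\varphi_e$ mentions $i$ must be acyclic. *Ancestors* and *descendants* refer to this graph and exclude the event itself.

A random profile $X$ is generated by
$$X_e=\varphi_e(X)\,B_e,$$
where the $B_e$ are independent Bernoulli variables with means $\alpha_e$. This is the DAG-induced distribution of [1, Definition 2], normalized as in [5]. Call it $p$. Its support is the set of *possible* profiles
$$\Omega=\{x:\ \varphi_e(x)=1\text{ whenever }x_e=1\}.$$
Two formulas are *equivalent* if they agree on $\Omega$.

Notice that $p(e)=\alpha_e\,p(\varphi_e)$. So the restriction $\alpha_e\in(0,1)$ is already implicit in [1], which requires $0<p(e)<1$ and, for a true pattern, $p(\varphi_e)>p(e)$.

**Noise.** Let $T_t$ be the linear operator on distributions that flips each coordinate independently with probability $t$. The data are $m$ independent copies of a noisy profile $Y$ with law $q=T_\epsilon p$. Their empirical distribution is $\hat q_m$.

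**The idea of the proof.** Among the formulas that hold whenever $e$ occurs, $\varphi_e$ is the strongest, and the likelihood prefers stronger formulas. Inference therefore depends on knowing which profiles are possible. Noise makes every profile possible, so we first look for the sparsest distribution that explains the data.

## 3 Methods

**Assumptions.** From [1] we retain the following:

- $p(e)>0$ for every event $e$;
- no hypothesis $\varphi\rhd e$ in $\Phi$ mentions $e$ in $\varphi$;
- $\mathcal W\subseteq\Phi$.

We add one condition.

> **(N)** In a hypothesis $\varphi\rhd e$, no descendant of $e$ occurs negated in $\varphi$.

The true patterns satisfy (N). So does every hypothesis without negations, and every hypothesis that respects the true order of events.

**Selectivity Topology.** CAPRI reads its data through a distribution $r$, normally $\hat q_m$. A formula $\theta$ *passes* for $e$ if it satisfies temporal priority and probability raising:
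$$r(\theta)>r(e),\qquad r(e\mid\theta)>r(e\mid\neg\theta).\tag{1}$$
The *candidate parents* of $e$ are the events that pass, together with the clauses of every hypothesis $\varphi\rhd e$ for which $\varphi$ passes. This is step 4 of [1, Algorithm 1]. The prose of [1] tests each clause separately instead. All our results hold for both versions. We do not consider the bootstrap layer that [1] adds to this algorithm.

Nodes for non-atomic clauses have no parents, and frequency strictly decreases along edges between events. Hence the candidate graph is acyclic, and parents can be chosen separately for each event.

**Maximum Likelihood Fit.** The likelihood in the BIC score is not written out in [1]. We take that of the DAG-induced distribution. The other natural choice, full conditional probability tables, is treated in Section A.3.

Let $S$ be a set of candidate parents of $e$, and let $\psi$ be their conjunction. If $r(e\wedge\neg\psi)>0$, the likelihood is zero and $S$ has score $-\infty$. Otherwise the best label is $r(e)/r(\psi)$, and the score is
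$$m\,f\big(r(e),r(\psi)\big)-\frac{\log m}{2}\,d(|S|),\qquad f(u,v)=u\log\frac uv+(v-u)\log\Big(1-\frac uv\Big).\tag{2}$$
Here the parameter count $d$ is any strictly increasing function. Since $\partial f/\partial v=\log(1-u/v)<0$ for $0<u<v$, the function $f$ is strictly decreasing in $v$.

We require only that the returned set has finite score and cannot be improved by adding one candidate. This covers both exact maximization and hill climbing from the empty graph. The pattern returned for $e$ is $\psi\rhd e$.

**Denoising.** The corrected algorithm puts one step in front of CAPRI. Distances are in the maximum norm, and $\delta_m=m^{-1/4}$.

> **Algorithm 1: CAPRI with denoising**
>
> 1. [*Independence*] If $\hat q_m$ is within $\delta_m$ of a product distribution, declare every event a root and stop.
> 2. [*Sparsest explanation*] Consider the pairs $(t,r)$, with $t\in[0,1/2]$ and $r$ a distribution on profiles, such that $\|T_tr-\hat q_m\|\le\delta_m$. Choose a pair $(t_m,r_m)$ whose distribution has the smallest support.
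> 3. [*Inference*] Run CAPRI with $r=r_m$.

Step 2 is always feasible, since $(0,\hat q_m)$ qualifies.

**Correctness.** Algorithm 1 eventually recovers every true pattern up to equivalence, at any $\epsilon<1/2$. When $\epsilon=0$, CAPRI does so on its own (Theorem 1). Recovery is literal when each true pattern is the unique shortest among its available equivalents (Corollary 1).

## 4 Results and Discussion

### 4.1 Limits of any algorithm

Each example below gives different models that produce identically distributed data. No algorithm can be correct on all of them.

**Equivalent patterns.** If $a\rhd b$, then $b\rhd c$ and $a\wedge b\rhd c$ induce the same distribution. Literal recovery thus needs a convention such as the one in Corollary 1.

**Negated descendants.** Let $a$ be a root with $\alpha_a=1/3$, and let $\neg a\rhd b$ with $\alpha_b=1/2$. Then $p$ is uniform on $\{00,10,01\}$. Exchanging $a$ and $b$ gives a different model with the same $p$. The set $\Phi=\{\neg a\rhd b,\ \neg b\rhd a\}$ contains the true pattern of both models, so (N) cannot be omitted, even without noise.

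**Large error rates.** At $\epsilon=1/2$, the law $q$ is uniform for every model. Next, let $a\rhd b$ with $\alpha_a=2/3$ and $\alpha_b=1/2$, so that $p$ is uniform on $\{00,10,11\}$. Complementing both coordinates gives the same model with $a$ and $b$ exchanged. Hence $a\rhd b$ at rate $\epsilon$ cannot be distinguished from $b\rhd a$ at rate $1-\epsilon$. If one is told that $\epsilon>1/2$, it suffices to complement the data and use Algorithm 1.

### 4.2 Limits of CAPRI without denoising

Both stages of CAPRI fail under noise. The Suppes tests can reject the synthetic-lethality pattern $a\oplus b\rhd c$, and no likelihood or penalty can then restore it (Theorem 2). On a simple branching model the true edges pass the tests, but the likelihood fit goes wrong (Proposition 1).

The choice of likelihood matters even without noise. With full conditional tables, CAPRI recovers co-occurrence patterns but can fail on $a\vee b\rhd c$ (Theorem 3).

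## 5 Conclusions

With the likelihood of its own model, CAPRI is sound and complete on noise-free data, under (N) and up to equivalence. The published extension to noisy data is incorrect, and denoising repairs it for all $\epsilon<1/2$. We make no efficiency claim for this repair, since step 2 searches over distributions on $2^n$ profiles. All our results are asymptotic, and they do not contradict the finite-sample experiments of [1].

## A Theorems

### A.1 Correctness

We begin by showing that $\varphi_e$ is the strongest necessary condition for $e$.

**Lemma 1 (Strongest condition).** *Let $\psi$ be a CNF formula that does not mention $e$ and in which no descendant of $e$ is negated. If $e$ implies $\psi$ on $\Omega$, then $\varphi_e$ implies $\psi$ on $\Omega$.*

*Proof.* Take $x\in\Omega$ with $\varphi_e(x)=1$. Form $x'$ by switching $e$ on and all its descendants off. The pattern of an event present in $x'$ mentions neither $e$ nor its descendants, so it is still true. Thus $x'\in\Omega$, and hence $\psi(x')=1$. Going back from $x'$ to $x$ can only change $e$ and switch descendants on, so $\psi(x)=1$. ∎

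**Theorem 1 (Soundness and completeness).** *Make the assumptions of Section 3, and let $\epsilon\in[0,1/2)$. Almost surely, for all large $m$, Algorithm 1 returns for every event $e$ a formula equivalent to $\varphi_e$. If $\epsilon=0$, the same is true of CAPRI without denoising.*

*Proof.* **Step 1: the right support suffices.** Let $r_m$ be any distributions with support $\Omega$ that converge to $p$. We claim that CAPRI succeeds on $r_m$ for all large $m$.

Suppose not. Then for some $e$, a fixed set $S$ whose conjunction $\psi$ is not equivalent to $\varphi_e$ is returned for infinitely many $m$. Its score is finite, so $e$ implies $\psi$ on $\Omega$. By (N) and Lemma 1, $\varphi_e$ implies $\psi$ on $\Omega$. Hence some $x\in\Omega$ satisfies $\psi$ and violates a clause $\gamma$ of $\varphi_e$.

Let $\theta$ be either $\gamma$ or $\varphi_e$. It is false at $x$, and $e$ implies it on $\Omega$. Since $0<p(e)<p(\varphi_e)$, for large $m$ we have
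$$r_m(\theta)\ge r_m(\varphi_e)>r_m(e),\qquad r_m(e\mid\theta)>0=r_m(e\mid\neg\theta).\tag{3}$$
As $\mathcal W\subseteq\Phi$, the clause $\gamma$ is therefore a candidate. By (2), adding it to $S$ changes the score by
$$m\Big[f\big(p(e),p(\psi\wedge\gamma)\big)-f\big(p(e),p(\psi)\big)\Big]+o(m).$$
The bracket is positive, because $p(\psi\wedge\gamma)\le p(\psi)-p(x)$ and $f$ is strictly decreasing in its second argument. So $S$ can be improved for large $m$, a contradiction.

If $\epsilon=0$, then almost surely $\hat q_m\to p$ and $\hat q_m$ eventually has support $\Omega$. This proves the last assertion of the theorem.

**Step 2: denoising finds the right support.** Hoeffding's inequality bounds the probability of $\|\hat q_m-q\|>\delta_m$ by $2^{n+1}\exp(-2\sqrt m)$, which is summable. So almost surely $\|\hat q_m-q\|\le\delta_m$ for all large $m$.

If every profile is possible, then every $\varphi_e$ is identically true and $q$ is a product distribution. The algorithm correctly stops at its first step.

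Now let $|\Omega|<2^n$. The marginals of $p$ lie in $(0,1)$, so $p$ is not a product. Neither is $q$, because $T_\epsilon$ has an inverse that acts coordinate by coordinate. Product distributions form a closed set, so the algorithm eventually reaches its second step.

There $(\epsilon,p)$ is feasible, whence $|\operatorname{supp}r_m|\le|\Omega|$. Every limit point $(t,r)$ of $(t_m,r_m)$ therefore satisfies
$$T_tr=T_\epsilon p,\qquad |\operatorname{supp}r|\le|\Omega|<2^n.$$
For $0\le u<v\le1/2$, the operator $T_u$ is invertible, and $T_v=T_uT_s$ with $s=(v-u)/(1-2u)\in(0,1/2]$. Thus $t<\epsilon$ would give $r=T_sp$, and $t>\epsilon$ would give $p=T_sr$. Both are impossible, since $T_s$ gives every distribution full support. Hence $t=\epsilon$ and $r=p$.

By compactness, $r_m\to p$. So $\operatorname{supp}r_m$ eventually contains $\Omega$, and by the bound on its size it equals $\Omega$. Step 1 now applies. ∎

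Call a clause *available* for $e$ if it is an event other than $e$, or a clause of a hypothesis for $e$.

**Corollary 1 (Literal recovery).** *In Theorem 1, let the score be maximized exactly. Suppose that, for each $e$, the clauses of $\varphi_e$ form the unique smallest set of available clauses whose conjunction is equivalent to $\varphi_e$. Then almost surely the output is exactly $\mathcal W$ for all large $m$.*

*Proof.* By minimality, every clause of $\varphi_e$ fails at some possible profile. If all profiles are possible, then $\varphi_e$ is identically true and so has no clauses, and Theorem 1 already gives the claim. Otherwise (3) makes every clause of $\varphi_e$ a candidate. Equivalent formulas have the same likelihood under a distribution supported on $\Omega$, so the penalty selects the smallest set. ∎

### A.2 Failure under noise

Put $\lambda=1-2\epsilon$. Flipping one of two binary variables with probability $\epsilon$, independently of both, multiplies their covariance by $\lambda$. Probability raising in (1) is equivalent to positive covariance.

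**Theorem 2 (The printed statement is false).** *For each $\epsilon\in(0,1)\setminus\{1/2\}$, there are a model on three events and a set $\Phi\supsetneq\mathcal W$, satisfying the assumptions of Section 3, with the following property. Almost surely, for all large $m$, no set of candidate parents computed from $\hat q_m$ has a conjunction equivalent to the true pattern.*

*Proof.* Let $a$ and $b$ be roots, and let
$$\varphi_c=a\oplus b=(a\vee b)\wedge(\neg a\vee\neg b).$$
Take $\alpha_a=1-\eta^2$, $\alpha_b=\eta$ and $\alpha_c=1-\eta$, where $\eta>0$ is small and fixed. Let $\Phi=\mathcal W\cup\{a\rhd c\}$. We show that both $\varphi_c$ and its clause $a\vee b$ strictly violate one of the tests (1) under $q$, and hence eventually under $\hat q_m$.

*The whole formula.* Let $\epsilon<1/2$. As $\eta\to0$, the law $p$ concentrates on the profile $(1,0,1)$. So
$$q(\varphi_c)\to(1-\epsilon)^2+\epsilon^2,\qquad q(c)\to1-\epsilon.$$
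The first limit is smaller, and temporal priority fails. If $\epsilon>1/2$, probability raising fails, because
$$\operatorname{Cov}(Y_a\oplus Y_b,\,Y_c)=\lambda^3\operatorname{Cov}(X_a\oplus X_b,\,X_c)=\lambda^3p(c)\big(1-p(\varphi_c)\big)<0.$$

*The clause.* Let $h$ be the indicator of $Y_a=Y_b=0$. Given that $0$, $1$ or $2$ of the roots truly occur, its mean is $(1-\epsilon)^2$, $\epsilon(1-\epsilon)$ or $\epsilon^2$, respectively. Exactly one root occurs when $X_c=1$. Therefore
$$
\begin{aligned}
\operatorname{Cov}(Y_a\vee Y_b,\,Y_c)&=\lambda\,p(c)\big[\mathbb Eh-\epsilon(1-\epsilon)\big]\\
&=\lambda^2p(c)\big[(1-\epsilon)\,p(\neg a\wedge\neg b)-\epsilon\,p(a\wedge b)\big]\\
&=\lambda^2p(c)\big[(1-\epsilon)\,\eta^2(1-\eta)-\epsilon\,\eta(1-\eta^2)\big].
\end{aligned}
$$
This is negative for small $\eta$.

Under either version of the test, the candidates for $c$ thus lie among $a$, $b$ and $\neg a\vee\neg b$. A conjunction of these that is true at both $(a,b)=(1,0)$ and $(0,1)$ is also true at $(0,0)$. So it is not equivalent to $a\oplus b$. ∎

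For the remaining results, *tabular BIC* gives $e$ a free probability for each assignment to its parent set $S$, with $d(|S|)=2^{|S|}$. Its log-likelihood, divided by $m$, converges to $-H(Y_e\mid Y_S)$, where $H$ denotes entropy. Adding a parent that is conditionally dependent with $Y_e$ given $Y_S$ therefore gains order $m$.

**Proposition 1 (Singleton patterns).** *Let $\Phi=\mathcal W=\{a\rhd b,\ a\rhd c\}$, with $\alpha_b>\alpha_c$ and $0<\epsilon<1/2$. With either likelihood, CAPRI without denoising almost surely fails to return $a\rhd c$ for all large $m$.*

*Proof.* Eventually all eight profiles have been observed. Under (2), every nonempty parent set then has score $-\infty$.

For tabular BIC, notice that $b$ is eventually a candidate for $c$, since
$$q(b)-q(c)=\lambda\big(p(b)-p(c)\big)>0,\qquad \operatorname{Cov}(Y_b,Y_c)=\lambda^2\alpha_b\alpha_c\operatorname{Var}(X_a)>0.$$
The variables $Y_a,Y_b,Y_c$ are independent given $X_a$, so
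$$\operatorname{Cov}(Y_b,Y_c\mid Y_a)=\lambda^2\alpha_b\alpha_c\operatorname{Var}(X_a\mid Y_a)>0.$$
Hence the parent set $\{a\}$ is eventually improved by adding $b$. ∎

### A.3 Full conditional tables

The second part of the next theorem follows the usual consistency argument for BIC (cf. [12]). We include it for completeness.

**Theorem 3 (Tabular BIC without noise).** *Let $\epsilon=0$, and let CAPRI maximize tabular BIC exactly.*

1. *CAPRI can fail for $\Phi=\mathcal W=\{a\vee b\rhd c\}$.*
2. *Suppose that all true patterns and hypotheses are conjunctions of events, and that no parent of an event is an ancestor of another parent of that event. Then the output is exactly $\mathcal W$ with probability tending to one.*

*Proof.* For the first part, take $\alpha_a=\alpha_b=1/2$ and $\alpha_c=3/4$. Then $p(c)=9/16>p(a)$ and $p(a\mid c)=2/3>p(a)$. So $c$ is eventually a candidate for $a$, and it improves on the empty set by order $m$. The root $a$ receives a parent.

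For the second part, let $\pi$ be the true parent set of $e$. Its members are eventually candidates, by (3). A descendant of $e$ occurs only together with $e$, so temporal priority excludes it. It remains to compare $\pi$ with other sets $S$ of non-descendants.

*Case $\pi\not\subseteq S$.* Pick $i\in\pi\setminus S$. The profile consisting of all ancestors of $e$ is possible, and it remains possible when $i$ is removed. These two profiles agree on $S$ and differ on $\varphi_e$, so $\varphi_e(X)$ is not a function of $X_S$. We also have
$$\Pr(X_e=1\mid X_S)=\mathbb E[\alpha_e\varphi_e(X)\mid X_S].$$
Strict concavity of binary entropy gives $H(X_e\mid X_S)>H(X_e\mid X_\pi)$. Thus $S$ loses to $\pi$ by order $m$.

*Case $\pi\subsetneq S$.* For each assignment $s$ to $S$ that satisfies $\varphi_e$, let $m_s$ be its number of samples, and let $\hat\alpha_s$ be the frequency of $e$ among them. The fitted log-likelihood of $\pi$ is at least that of the true parameters. So the gain of $S$ over $\pi$ is at most
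$$\sum_{s:\,m_s>0}m_s\,\mathrm{KL}(\hat\alpha_s\,\|\,\alpha_e)\ \le\ \sum_{s:\,m_s>0}\frac{m_s(\hat\alpha_s-\alpha_e)^2}{\alpha_e(1-\alpha_e)},$$
where KL is the divergence between Bernoulli laws and we used $\log z\le z-1$. The right side has expectation at most $2^{|S|}$, while the extra penalty is at least $\tfrac12\log m$. By Markov's inequality, $S$ loses with probability tending to one.

There are finitely many pairs $(e,S)$, which completes the proof. ∎
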